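# The Cost of Scenario-wise Optimality in Discrete-time Fractional-order Sensor Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*— In this paper, we study how many sensors a single placement needs in order to perform, in each of $N$ scenarios, as well as the best $r$ sensors chosen for that scenario. Performance is the log-determinant estimation error of a discrete-time fractional-order system over a horizon $k$. The union of the individual optima uses at most $Nr$ sensors. We determine how far this can be improved when the scenarios differ only in $d$ unknown fractional orders, each of which may be shared by several states. For fixed $d\ge1$ and a fixed positive additive tolerance, and for $k\ge5$ and $r\ge\max\{2,\log k\}$, the worst-case number of sensors is $\Theta(r\min\{N,k^{d+1}r\})$. Furthermore, if the trajectory covariances of the scenarios span a space of dimension $D$, a randomized algorithm meets every individual optimum, with no tolerance, using $O(Dkr(r+\log n))$ of the $n$ sensors. Finally, an unknown noise level alone costs $\Theta(kr^2)$ sensors in the worst case for $r\ge2$, but only $O(r(k+\log(2r/\varepsilon)))$ with tolerance $\varepsilon\in(0,1]$.**

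## I. INTRODUCTION

Sensors on power networks, industrial plants and wearable medical devices are installed once and then used under many operating conditions. An electroencephalogram cap, for example, must serve several tasks. Its signals have long memory and are often modeled by discrete-time fractional-order systems, whose orders depend on the task [1], [2]. Each operating condition, or *scenario*, has its own best sensors.

In such settings, a designer who would use $r$ sensors if the scenario were known needs to know what it costs not to know it. Installing the best $r$ sensors of each of $N$ scenarios takes up to $Nr$ sensors. One may hope to do much better when the scenarios describe the same plant and differ in only a few numbers. We show that, in the worst case, only a constant factor can be saved until $N$ reaches a threshold. Beyond it, more scenarios cost at most another constant factor, under the conditions of Theorem 4.

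In [1], Pequito, Clark and Pappas minimize the largest log-determinant error over the scenarios. Following [3], they combine bisection with greedy submodular covering [4], and they argue that a factor $\log N$ in the number of sensors is computationally unavoidable. In [5], improved bicriteria guarantees are given for a fixed number of submodular constraints. These results compare the output with the best *common* set, and they do not say how large that set must be. To our knowledge, the union bound is the only earlier estimate of its size in terms of $r$.

The closest techniques come from coresets for determinant maximization. In [6], small sets of vectors are shown to dominate all others spectrally. In [7], disjoint sets of this kind are peeled off, as in [8], so that exchanges never reuse an element. Both works treat one fixed collection of vectors, and their coresets lose a factor at least exponential in the rank. We borrow peeling, but treat a continuum of models at once and lose nothing in the objective. We also use ridge leverage scores [9], which control distances to low-dimensional subspaces in [10], as well as barycentric spanners [11] and Clarkson's sampling and reweighting method [12].

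The contributions of this paper are: (*i*) a fractional-order network with $d$ unknown orders that needs $\Omega(k^{d+1}r^2)$ sensors, for fixed $d$, fixed tolerance, $k\ge5$ and $r\ge2$; (*ii*) an example in which an unknown noise level forces quadratic growth in $r$ at zero tolerance; (*iii*) an algorithm whose output size depends on the linear dimension of the scenarios rather than on their number; (*iv*) an upper bound matching (*i*) for fixed positive tolerance and $r\ge\log k$; and (*v*) a proof that a positive tolerance removes the quadratic growth in (*ii*). The lower bounds need no complexity assumption.

Section II states the problem, and Section III proves the main results. Section IV compares the two kinds of uncertainty and relates the results to the problems in [1].

## II. PROBLEM STATEMENT

Consider a family of $N$ scenarios, where $N$ may be infinite. As in [1], scenario $i$ is the system

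$$\Delta_i x_{t+1}=A_ix_t+w_t,\qquad y_t=\mathbb I(J)x_t+v_t, \tag{1}$$

observed at times $t=0,\dots,k$, with $k\ge1$. Here $x_t\in\mathbb R^n$, and $\mathbb I(J)$ is the diagonal indicator matrix of the sensor set $J\subseteq[n]=\{1,\dots,n\}$. If state $j$ has order $\alpha_j>0$ in this scenario, then

$$(\Delta_i x_{t+1})_j=\sum_{m=0}^{t+1}(-1)^m\binom{\alpha_j}{m}x_{t+1-m,j}.$$

The initial state and all noise vectors are mutually uncorrelated. The covariances of $x_0$ and $w_t$ are positive definite, and $v_t$ has covariance $\sigma_i^2I$ with $\sigma_i>0$.

Let $X(z)=\sum_tx_tz^t$ and $W(z)=\sum_tw_tz^t$ be formal power series. Then the dynamics become

$$X_j(z)=(1-z)^{-\alpha_j}\big(x_{0,j}+z(A_iX(z))_j+zW_j(z)\big). \tag{2}$$

A *reading* is a pair $(j,t)$, so each sensor has $\rho=k+1$ readings. Let $K_i$ be the covariance of $(x_0,\dots,x_k)$ divided by $\sigma_i^2$, with rows and columns indexed by readings. We write $K_i[T]$ for the principal submatrix on a set $T$ of readings. For a set $J$ of sensors, $\bar J$ is the set of its readings, and $K_i[J]=K_i[\bar J]$.

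Let $C_i$ be the covariance of $(x_0,w_0,\dots,w_{k-1})$, and let $\mathcal O$ map this vector to the noiseless readings of $J$. Its best linear estimate has error covariance $\Sigma^i(J)=(C_i^{-1}+\sigma_i^{-2}\mathcal O^\intercal\mathcal O)^{-1}$. Hence the error metric of [1] is

$$\log\det\Sigma^i(J)=\log\det C_i-f_i(J),\qquad f_i(J)=\log\det(I+K_i[J]). \tag{3}$$

The function $f_i$ is nondecreasing and submodular [2]. We will often use the expansion in nonnegative principal minors

$$\det(I+K_i[J])=\sum_{T\subseteq\bar J}\det K_i[T]. \tag{4}$$

### A. Scenario-wise Optimal Sensor Placement

Given an integer $r\ge1$, let $f_i^*=\max_{|O|\le r}f_i(O)$. For $\varepsilon\ge0$, we consider the problem

$$\begin{array}{ll}\underset{J\subseteq[n]}{\text{minimize}}&|J|\\ \text{subject to}&f_i(J)\ge f_i^*-\varepsilon\quad\text{for every scenario } i.\end{array} \tag{$\mathcal P$}$$

We call its feasible sets *$(r,\varepsilon)$-universal*, and denote its optimal value by $R(r,\varepsilon)$. As in [1], the placement is common to all scenarios, while the estimator may depend on the scenario.

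The *dimension* of a family is the dimension of the linear span of its matrices $K_i$. For instance, one plant observed at any number of noise levels $\sigma_i$ has dimension one.

A family has *$d$ unknown orders* if its scenarios are values of a parameter $\theta=(\theta_1,\dots,\theta_d)$, and each $\alpha_j$ is either a known constant or a specified coordinate of $\theta$. The coupling matrix and all covariances are common to the scenarios.

In such a family, the coefficient of $z^t$ in $(1-z)^{-\theta_l}$ has degree $t$ in $\theta_l$. By (2) and induction, $x_t$ is a polynomial in $\theta$ of degree at most $t$. Thus the entries of $K_\theta$ have degree at most $2k$, and the family has dimension at most

$$\binom{2k+d}{d}. \tag{5}$$

## III. MAIN RESULTS

In Section III-A, we prove the lower bound for unknown orders (Theorem 1). In Section III-B, we give an example with unknown noise levels (Theorem 2). In Section III-C, we present Algorithm 1, prove its guarantee (Theorem 3), and derive the matching bound for unknown orders (Theorem 4).

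### A. Lower Bound for Unknown Orders

We begin by showing that a fractional-order network can produce prescribed polynomials in its own orders at prescribed times. Let $q=\lfloor(k-1)/4\rfloor$. Let $\mathcal R$ be the real span of the monomials

$$z^t\quad(1\le t\le k)\qquad\text{and}\qquad z^t\theta^\mu\quad(k-q\le t\le k,\ |\mu|\le q),$$

where $\mu$ is a multi-index with $d\ge0$ entries.

*Lemma 1:* Let $\xi_s$ be finitely many uncorrelated variables of unit variance, let $H_{js}\in\mathcal R$ for $j\in[n_0]$, and let $\beta>0$. There are systems with $d$ unknown orders, indexed by $\delta>0$, whose known orders all equal $\beta$ and whose noise covariances are diagonal and time-invariant, with the following property. For each $\theta$, as $\delta\to0$, the covariance of $(x_0,\dots,x_k)$ tends to that of

$$X_j(z)=\sum_sH_{js}(z,\theta)\xi_s\quad(j\le n_0),\qquad X_j(z)=0\quad(j>n_0). \tag{6}$$

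The set of states depends only on $k$, $d$, $n_0$ and the number of variables $\xi_s$. ⋄

*Proof:* We work modulo $z^{k+1}$, and all linear combinations have real coefficients independent of $\theta$. Put $\phi_l=z(1-z)^{-\theta_l}$. Let $\mathcal S$ be the span of the series $z^{a+1}\phi^m$, where $a\ge0$, $m$ is a multi-index, and $a+|m|<k$.

First, we show that $\mathcal R\subseteq\mathcal S$. Taking $m=0$ gives the monomials $z^t$. For the others, put $u_l=(1-z)^{-\theta_l}-1$, which is divisible by $z$. The power series $\psi=-z/\log(1-z)$ does not depend on $\theta$, and $z\theta_l=\psi\log(1+u_l)$. Therefore

$$z^t\theta^\mu=z^{t-|\mu|}\psi^{|\mu|}\prod_l\big(\log(1+u_l)\big)^{\mu_l}$$

is a combination of terms $z^bu^m$ with $b\ge k-2q$. Terms with $b+|m|>k$ vanish. The others have $|m|\le2q<k-2q\le b$, so

$$z^bu^m=z^{b-|m|}\prod_l(\phi_l-z)^{m_l}\in\mathcal S.$$

Next, we build the network. For each $s$, create a source state of order $\beta$. For each pair $(a,m)$ as above, attach to this source a directed path with unit weights. The path consists of $a$ new states of order $\beta$ and, for each $l$, of $m_l$ new states of order $\theta_l$. An empty path ends at the source itself. The states $j\le n_0$ have order $\beta$ and no outgoing edges, and each receives a *final edge* from the end of every path.

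By (2), the transfer from a source's initial value through path $(a,m)$ and a final edge of unit weight is

$$(1-z)^{-(a+2)\beta}z^{a+1}\phi^m.$$

For fixed $m$, these series are a unit triangular transformation of the series $z^{a+1}\phi^m$. Hence they span $\mathcal S$, and we can weight the final edges so that the total transfer from source $s$ to state $j$ is $H_{js}/\delta$.

Finally, give each source initial variance $\delta^2$. Give all other initial values, and all disturbances, variance $\delta^4$. The initial values of the sources produce exactly (6) at the states $j\le n_0$. A directed path contains at most one final edge, so every other contribution to any state has standard deviation $O(\delta)$. ■

A set fails to be universal through a strict inequality, and there are finitely many sets. Consequently, a lower bound on $R(r,\varepsilon)$ for the limit (6) also holds for the actual system when $\delta$ is small. The states $j>n_0$ provide no information in the limit, so we may ignore them.

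*Theorem 1:* Let $d\ge1$, $k\ge5$, $r\ge2$ and $\varepsilon\ge0$, and define

$$N^*=\left\lfloor\frac r2\right\rfloor(q+1)\left(\binom{q+d}{d}-1\right).$$

For every $N$ and every nonempty open set $\Omega\subseteq(0,1)^d$, there is a family with $d$ unknown orders and $N$ scenarios in $\Omega$ such that

$$R(r,\varepsilon)\ge e^{-\varepsilon}\left\lceil\frac r2\right\rceil\min\{N,N^*\}.\qquad\diamond$$

*Proof:* The construction has $h=\lfloor r/2\rfloor$ strong sensors. In each scenario, one of them loses one reading, and only sensors reserved for that scenario can replace it.

Let $c=\lceil r/2\rceil$. Let $E=\binom{q+d}{d}\ge2$ be the dimension of the space of polynomials in $\theta$ of degree at most $q$. Choose $N^*$ points in $\Omega$ such that evaluation at any $E$ of them is a bijection from this space to $\mathbb R^E$. Generic points have this property, since each interpolation determinant is a nonzero polynomial in the points. Notice that $N^*\ge2(E-1)\ge E$.

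Index the sources by pairs $s=(j,t)$ with $j\in[h]$ and $k-q\le t\le k$. Partition the points into sets $Z_s$ of size $E-1$. By interpolation, there are polynomials of degree at most $q$ as follows:

- $P_s$ vanishes on $Z_s$ and at none of the other chosen points;
- for $p\in Z_s$, $Q_p$ equals one at $p$ and zero on $Z_s\setminus\{p\}$.

Apply Lemma 1 with the following responses, for gains $G,g>0$. Strong sensor $j$ has response

$$G\sum_{t=k-q}^kz^tP_{(j,t)}(\theta)\,\xi_{(j,t)}.$$

For each $s$ and each $p\in Z_s$, there are $c$ *spare* sensors with response $gz^kQ_p(\theta)\xi_s$.

Let $n_p$ be the number of spares of $p$ in a set $J$. Each reading involves at most one source, so the information matrix of the sources is diagonal. Thus

$$f_\theta(J)=\sum_{s=(j,t)}\log\Big(1+G^2P_s(\theta)^2\mathbf 1_{j\in J}+g^2\sum_{p\in Z_s}n_pQ_p(\theta)^2\Big). \tag{7}$$

Fix $p\in Z_s$. Let $O_p$ consist of the strong sensors and the spares of $p$, so that $|O_p|=r$. At $\theta=p$, term $s$ of (7) equals $\log(1+g^2c)$ for $O_p$ and $\log(1+g^2n_p)$ for $J$.

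For $s'\ne s$, we have $P_{s'}(p)\ne0$. Term $s'$ for $O_p$ is at least $\log(1+G^2P_{s'}(p)^2)$. For $J$, it exceeds this value by at most $o(1)$ as $G\to\infty$ with $g$ fixed. Hence, uniformly in $J$ and $p$,

$$f_p(O_p)-f_p(J)\ge\log\frac{1+g^2c}{1+g^2n_p}-o(1).$$

Choose $g$ so large that the logarithm exceeds $\varepsilon$ for every integer $0\le n_p<e^{-\varepsilon}c$, and then choose $G$ large. Every $J$ with $f_p(J)\ge f_p^*-\varepsilon$ now has $n_p\ge e^{-\varepsilon}c$.

The spares of different points are disjoint. It remains to take $\min\{N,N^*\}$ of the points as scenarios, and to add arbitrary scenarios if $N>N^*$. ■

In particular, at zero tolerance, the union bound $Nr$ is optimal within a factor two for every $N\le N^*$.

### B. Unknown Noise Levels

In this subsection, we show that quadratic growth in $r$ occurs at zero tolerance even in dimension one. A *plant* means the data of a scenario other than $\sigma_i$.

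*Theorem 2:* Consider families that consist of $D$ plants, each observed at several noise levels. For all $D,k,r\ge1$, every such family has $R(r,0)\le D(k+1)r^2$. Some finite family of this kind has

$$R(r,0)\ge Dk\,\frac{r(r-1)}2.\qquad\diamond$$

*Proof:* Fix a plant with trajectory covariance $K$. By (4), $\det(I+\sigma^{-2}K[J])$ is a polynomial in $\sigma^{-2}$ with constant term one. Its coefficients are nonnegative and nondecreasing in $J$, and its degree is at most $r\rho$ if $|J|\le r$. For each of the degrees $1,\dots,r\rho$, choose at most $r$ sensors that maximize the corresponding coefficient. The union over degrees and plants is universal, which proves the upper bound.

For the lower bound, first let $D=1$. Put $L=kr$ and, for $\ell\in[L]$ and a small $\gamma>0$, put

$$j(\ell)=\lceil\ell/k\rceil,\qquad\kappa_\ell=\gamma^{(L+1)\ell},\qquad\eta_\ell=\gamma^{L+1-\ell}.$$

Apply Lemma 1 with $d=0$. Strong sensor $j\in[r]$ reads $\sqrt{\kappa_\ell}\,\xi_\ell$ at time $t\in[k]$, where $\ell=(j-1)k+t$. Group $\ell$ consists of $r-j(\ell)$ spares, each with the single nonzero reading $\sqrt{\kappa_\ell\eta_\ell}\,\xi_\ell$ at time $k$. Scenario $\ell$ has $\sigma^2=\kappa_\ell$. If $J$ contains $n_m$ spares of group $m$, then

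$$f_\ell(J)=\sum_{m=1}^L\log\Big(1+\frac{\kappa_m}{\kappa_\ell}\big(\mathbf 1_{j(m)\in J}+\eta_mn_m\big)\Big).$$

Suppose that $J$ misses a spare of group $\ell$. Let $O$ be the $r$-set formed by this group and the strong sensors $1,\dots,j(\ell)$. We compare the two sets term by term as $\gamma\to0$:

- for $m<\ell$, the term of $J$ exceeds that of $O$ by at most $r\eta_m=O(\gamma\eta_\ell)$;
- for $m>\ell$, the term of $J$ is $O(\gamma^{L+1})=O(\gamma\eta_\ell)$;
- for $m=\ell$, the term of $O$ exceeds that of $J$ by at least $\eta_\ell/(r+2)$.

Thus $f_\ell(J)<f_\ell(O)$ for small $\gamma$. A universal set must therefore contain all $kr(r-1)/2$ spares.

For general $D$, take $D$ disjoint copies of these sensors. Plant $a$ has the responses above on copy $a$ and zero responses on the other copies. ■

### C. Proposed Approach

We now construct a universal set for any family of dimension at most $D$. The set consists of disjoint layers, and each unselected sensor can be replaced by at least $r$ of these layers.

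Let $\lambda_1(M)\ge\lambda_2(M)\ge\cdots$ be the eigenvalues of a positive semidefinite matrix $M$, padded with zeros. For a set $U$ of sensors, define

$$\tau_i(U)=\frac1\rho\sum_{l>(r+1)\rho}\lambda_l(K_i[U]).$$

For $\lambda>0$, the *score* of $o\in U$ is the trace of the diagonal block of $K_i[U](K_i[U]+\lambda I)^{-1}$ that belongs to $o$. This is a block version of the ridge leverage score [9]. We call $o$ *redundant in $U$* if its score is at most $1/4$ for every scenario $i$ and every $\lambda>\tau_i(U)$.

To treat all scenarios together, we use barycentric spanners.

*Lemma 2 ([11]):* A finite set of positive semidefinite matrices that spans a space of dimension at most $D$ contains at most $D$ members whose sum dominates every member. The same holds for nonnegative functions. ⋄

*Proof:* In coordinates on the span, choose a basis from the set that maximizes the absolute determinant. By Cramer's rule, every member is a combination of this basis with coefficients in $[-1,1]$. ■

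*Lemma 3:* In any set $U$, at most $4D\rho(r+2)$ sensors are not redundant. ⋄

*Proof:* For each such sensor $o$, choose $i$ and $\lambda>\tau_i(U)$ that give it a score above $1/4$, and put $L_o=K_i[U]/\lambda$. This matrix is the sum of two positive semidefinite matrices, one of rank at most $(r+1)\rho$ and one of trace at most $\rho$.

By Lemma 2, a sum $L$ of at most $D$ of the $L_o$ dominates all of them. It splits into a part of rank at most $D(r+1)\rho$ and a part of trace at most $D\rho$. By Weyl's inequalities, the eigenvalues of $L$ after the first $D(r+1)\rho$ sum to at most $D\rho$. Hence

$$\operatorname{tr}\big(L(L+I)^{-1}\big)\le D\rho(r+2).$$

The map $M\mapsto M(M+I)^{-1}=I-(M+I)^{-1}$ preserves the semidefinite order. So each of the chosen sensors contributes more than $1/4$ to this trace. ■

Next, we show that a redundant sensor can be exchanged for the remaining ones without loss.

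*Lemma 4:* Let $o\notin B$ be redundant in $U=B\cup\{o\}$. Let $S$ be a set of at most $(r-1)\rho$ readings outside $\bar U$. Then, for every scenario $i$ and every $0\le m\le\rho$,

$$\sum_{T\subseteq\overline{\{o\}},\,|T|=m}\det K_i[S\cup T]\ \le\sum_{T\subseteq\bar B,\,|T|=m}\det K_i[S\cup T].\qquad\diamond \tag{8}$$

*Proof:* Write $K_i$ as a Gram matrix, with one vector per reading. Let $M_o$, $M_B$ and $M_U=M_o+M_B$ be the sums of the outer products of the vectors of $o$, $B$ and $U$. Put $\tau=\tau_i(U)$.

The score of $o$ equals $\operatorname{tr}((M_U+\lambda I)^{-1}M_o)$. Redundancy therefore gives $M_o\preceq\frac14(M_U+\lambda I)$. Rearranging and letting $\lambda\downarrow\tau$, we obtain

$$M_o\preceq\tfrac13(M_B+\tau I). \tag{9}$$

Let $\Pi$ project onto the orthogonal complement of the vectors of $S$. Put $a_l=\lambda_l(\Pi M_o\Pi)$ and $b_l=\lambda_l(\Pi M_B\Pi)$. By the Cauchy–Binet formula, the two sides of (8) are $\det K_i[S]$ times $e_m(a)$ and $e_m(b)$, where $e_m$ is the elementary symmetric polynomial of degree $m$.

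We have $a_l=0$ for $l>\rho$, and (9) gives $a_l\le(b_l+\tau)/3$. Since $\Pi$ has corank at most $(r-1)\rho$ and $M_o$ has rank at most $\rho$, interlacing gives

$$b_l\ge\lambda_{l+(r-1)\rho}(M_B)\ge\lambda_{l+r\rho}(M_U).$$

The matrices $M_U$ and $K_i[U]$ have the same nonzero eigenvalues, so $\sum_{l>\rho}b_l\ge\rho\tau$.

We claim that there are disjoint index sets $I_1,\dots,I_\rho$ such that $c_l=\sum_{j\in I_l}b_j\ge a_l$ for each $l$. If $b_\rho\ge\tau/2$, take $I_l=\{l\}$.

Otherwise, every $b_j$ with $j>\rho$ is smaller than $\tau/2$. Collect these numbers into a batch until its sum reaches $\tau/2$, and repeat. Each batch has sum below $\tau$, and the total available is at least $\rho\tau$. Hence we obtain $\rho$ batches. Let $I_l$ consist of $l$ and the indices of batch $l$. Then $c_l\ge b_l+\tau/2\ge a_l$, as claimed.

Expanding $e_m(c)$ produces distinct monomials of $e_m(b)$. Therefore $e_m(a)\le e_m(c)\le e_m(b)$. ■

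Algorithm 1 finds the layers by reweighting, as in [12]. For a set $B$, we write $\pi(B)$ for its total weight.

---

**Algorithm 1** Layered selection for $\mathcal P$

**Input:** the matrices $K_i$, the integers $D$ and $r$, and a nonempty candidate set $V\subseteq[n]$

**Output:** a set $J\subseteq V$

1. Set $J=\emptyset$, and set $\pi(o)=1$ for all $o\in V$.
2. Repeat $3(r+\lceil\log_2|V|\rceil)$ times, stopping early if $J=V$:
   - (a) Draw $16D\rho(r+2)$ sensors from $V\setminus J$ independently, with probabilities proportional to $\pi$. Let $B$ be the set of sensors drawn.
   - (b) Let $C$ be the set of all $o\in V\setminus(J\cup B)$ that are redundant in $B\cup\{o\}$.
   - (c) If $\pi(B\cup C)<\pi(V\setminus J)/2$, return to (a).
   - (d) Add the *layer* $B$ to $J$, and halve $\pi(o)$ for all $o\in C$.

---

*Theorem 3:* For a family of dimension at most $D$, Algorithm 1 terminates almost surely. Its output satisfies $f_i(J)\ge f_i(O)$ for every scenario $i$ and every $O\subseteq V$ with $|O|\le r$, and

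$$|J|\le48D(k+1)(r+2)\big(r+\lceil\log_2|V|\rceil\big).$$

In particular, $J$ is $(r,0)$-universal when $V=[n]$. For finite $N$, the redundancy tests take an expected $O(Nn(r+\log n))$ eigendecompositions of matrices of order at most $n(k+1)$. ⋄

*Proof:* The size bound follows from the number and size of the layers.

For termination, add one further independent draw to the $b=16D\rho(r+2)$ draws of step (a). Let $U$ be the set of all sensors drawn. Call a draw bad if its sensor occurs exactly once and is not redundant in $U$. By Lemma 3, at most $b/4$ draws are bad. By symmetry, the added draw is bad with probability below $1/4$.

This probability is the expected fraction of $\pi(V\setminus J)$ that lies outside $B\cup C$. By Markov's inequality, step (c) accepts with probability at least $1/2$. Scores are nonincreasing in $\lambda$, so testing one sensor in one scenario takes one eigendecomposition. The operation count follows.

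Each accepted layer multiplies $\pi(V\setminus J)$ by at most $3/4$. Since $(3/4)^3<1/2$, the final value of this weight is at most $2^{-r}$. Thus every $o\in V\setminus J$ is redundant in $B\cup\{o\}$ for at least $r$ layers $B$.

Now fix $i$ and $O$. The layers are disjoint, so at most $|O\cap J|$ of them meet $O$. Each $o\in O\setminus J$ therefore has at least $r-|O\cap J|\ge|O\setminus J|$ suitable layers that avoid $O$. Assign distinct such layers $B_o$ greedily.

For disjoint sets of readings $(G_o)_{o\in O}$, define

$$\Phi=\sum\det K_i\Big[\bigcup_{o\in O}T_o\Big],$$

where the sum runs over all choices $T_o\subseteq G_o$ with $|T_o|\le\rho$. Initially, let $G_o=\overline{\{o\}}$. Then $\Phi=\det(I+K_i[O])$ by (4).

Replace $G_o$ by $\bar B_o$ for each $o\in O\setminus J$ in turn. In every term, the other sets contribute at most $(r-1)\rho$ readings. So Lemma 4 shows that no replacement decreases $\Phi$. At the end, $\Phi$ is a sum of distinct principal minors of $K_i[J]$. By (4), it is at most $\det(I+K_i[J])$. ■

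The example of Theorem 2 has dimension at most $D$, and its number of states is polynomial in $D$, $k$ and $r$. Hence the bound of Theorem 3 is attained up to a constant factor whenever $r\ge\max\{2,\log(Dk)\}$.

For unknown orders, a positive tolerance removes the dependence on $n$.

*Theorem 4:* Fix $d\ge1$ and $\varepsilon>0$. Every family with $d$ unknown orders and $N$ scenarios satisfies

$$R(r,\varepsilon)=O\big(r\min\{N,\ k^{d+1}(r+\log k)\}\big).$$

For $k\ge5$ and $r\ge\max\{2,\log k\}$, the largest value of $R(r,\varepsilon)$ over these families, with any number of states, is

$$\Theta\big(r\min\{N,\ k^{d+1}r\}\big).$$

The constants depend only on $d$ and $\varepsilon$. ⋄

*Proof:* We shrink the candidate set by taking high powers, a device familiar from the approximation of convex bodies [13].

For $|O|\le r$, the polynomial $p_O(\theta)=\det(I+K_\theta[O])$ is positive and has degree at most $\nu=2k\rho r$. For an integer $m\ge1$, the powers $p_O^m$ span a space of dimension at most $(m\nu+1)^d$. By Lemma 2, there are at most this many sets $O_a$, each of size at most $r$, with $p_O^m\le\sum_ap_{O_a}^m$ for all $O$. Taking logarithms gives

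$$f_\theta^*\le\max_af_\theta(O_a)+\frac dm\log(m\nu+1).$$

Take $m=m_0\nu$. The last term is at most $d(\log(2m_0)+2)/m_0$. This is at most $\varepsilon$ for an integer $m_0$ that depends only on $d$ and $\varepsilon$.

The set $V=\bigcup_aO_a$ has $\log|V|=O(\log(2kr))$. By (5), we can apply Theorem 3 to $V$ with $D=O(k^d)$. The output is $(r,\varepsilon)$-universal and has size $O(k^{d+1}r(r+\log k))$. Together with the union bound, this proves the first claim.

The second claim follows from Theorem 1, since $N^*=\Theta(k^{d+1}r)$ for $k\ge5$ and $r\ge2$. ■

## IV. EXAMPLES AND DISCUSSION

First, consider the smallest case of Theorem 1, with $d=1$ and $k=5$. Each set $Z_s$ is a single point $p$, and we may take $P_s(\theta)=\theta-p$ and $Q_p=1$. For the budget $r=14$ used in [1], the construction gives 14 scenarios that differ in one number. Matching their individual optima requires at least 98 sensors.

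Next, we compare the two kinds of uncertainty. The losses in Theorem 2 are very small, whereas Theorem 1 survives any fixed tolerance. The next result shows that no other construction avoids this difference.

*Proposition 1:* For one plant observed at arbitrary noise levels, and for $0<\varepsilon\le1$,

$$R(r,\varepsilon)=O\big(r(k+\log(2r/\varepsilon))\big).\qquad\diamond$$

*Proof:* We may assume that the family is finite, by keeping one violated scenario for each set that is not universal. Let $K$ be the trajectory covariance and $s=\sigma^{-2}$. Put $f_s(J)=\log\det(I+sK[J])$ and $f_s(A\mid B)=f_s(A\cup B)-f_s(B)$.

The gain $f_s(A\mid B)$ is the log-determinant of a Schur complement in $I+sK[A\cup B]$. Schur complements preserve the semidefinite order, so the gain is nondecreasing in $s$. Hence so is

$$h(s)=\min_{|S|\le3r}\ \max_{|O|\le r}f_s(O\mid S).$$

Let $S'(s)$ attain the minimum.

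For a given $s$, choose sets $B_1,\dots,B_4$ of size at most $r$ successively, each with the largest gain given the earlier ones. By submodularity, their gains satisfy $f_s^*=g_1\ge g_2\ge g_3\ge g_4\ge h(s)$. Thus $S(s)=B_1\cup B_2\cup B_3$ satisfies

$$f_s(S(s)\mid O)\ge g_2+g_3\ge2h(s)\qquad\text{for }|O|\le r. \tag{10}$$

Put $m=2r\rho$ and $H=\log(2^m(m!)^2)$. We build $J$ from three parts.

*Scenarios with $h(s)\ge H$.* Choose up to $m$ readings successively, each maximizing the resulting principal minor of $K$. Let $J_0$ be the set of their sensors. By [14], the minor of the first $j$ choices is at least $(j!)^{-2}$ times the largest principal minor of order $j$. Applying this to the at most $2^m$ terms of (4) for $B_1\cup B_2$ gives

$$f_s(J_0)\ge f_s(B_1\cup B_2)-H\ge f_s^*+h(s)-H.$$

So it suffices to include $J_0$.

*Scenarios with $h(s)<\varepsilon$.* Include $S'(s^+)$, where $s^+$ is the largest such scenario. Then $f_s(O)-f_s(J)\le f_s(O\mid J)\le h(s^+)<\varepsilon$ for $|O|\le r$.

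*The remaining scenarios.* Split them into at most $\lceil\log_2(H/\varepsilon)\rceil$ classes of the form $2^a\varepsilon\le h(s)<2^{a+1}\varepsilon$. For a class with smallest member $s^-$ and largest member $s^+$, include $S(s^-)\cup S'(s^+)$. For $s$ in this class and $|O|\le r$, monotonicity, submodularity and (10) give

$$f_s(J)-f_s(O)=f_s(J\mid O)-f_s(O\mid J)\ge2h(s^-)-h(s^+)\ge0.$$

Altogether, $|J|\le m+3r+6r\lceil\log_2(H/\varepsilon)\rceil$, and $H=O(m\log m)$. ■

Thus, for a fixed horizon $k\ge5$ and tolerance one, an unknown noise level costs $O(r\log r)$ sensors as $r$ grows. One unknown fractional order costs $\Theta(r^2)$ in the worst case.

Finally, we return to the problems in [1]. The covering problem there asks for the fewest sensors with $\log\det\Sigma^i(J)\le c$ in every scenario. If each scenario alone can meet $c$ with $r$ sensors, Theorem 3 meets all of them with $O(Dkr(r+\log n))$ sensors. The same set has worst-case error at most the min–max optimum for budget $r$, and it is found without bisection. This is compatible with the hitting-set argument in [1], which places no bound on $D$.

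Conversely, multiplying all three covariances of a scenario by the same positive constant leaves $K_i$ unchanged and shifts (3) by any desired amount. For finite $N$, this turns $\mathcal P$ into an instance of the covering problem. Theorems 1 and 2 therefore limit every algorithm for that problem, whatever its running time, when its output is compared with the budget that suffices in each scenario separately.

## V. CONCLUSIONS AND FUTURE RESEARCH

We studied the number of sensors that one placement needs to match the best $r$ sensors in every scenario. For a fixed number $d$ of unknown orders and a fixed positive tolerance, the worst case is $\Theta(r\min\{N,k^{d+1}r\})$, provided that $k\ge5$ and $r\ge\max\{2,\log k\}$. For general families, we bounded this number in terms of the dimension spanned by the trajectory covariances. We also showed that a tolerance removes the quadratic cost of an unknown noise level, but not that of an unknown order.

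Three questions remain open. We do not know whether the term $\log n$ in Theorem 3 is needed at zero tolerance. The constants in Theorem 4 are not matched as $d$ grows. Our examples also use widely separated gains, so smaller bounds may hold for networks with bounded couplings and well-conditioned noise.
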